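# Feature Hashing with Sparsity Below One

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature hashing and sparse Johnson–Lindenstrauss (JL) transforms embed a vector by writing each nonzero feature into $s\ge1$ buckets. Freksen, Kamma and Larsen (for $s=1$) and Jagadeesan (for general $s$) determined how flat a vector must be for these maps to succeed. In all of these maps, every feature contributes to the output. Weighted sampling shows that $O(\epsilon^{-2}\ln(1/\delta))$ features are enough to estimate an inner product with error $\epsilon$ and failure probability $\delta$, but it does not give a Euclidean embedding.

We ask how many features a Euclidean embedding has to use. For $\delta\le\epsilon^2$, we show that the answer is $\Theta(\ln(1/\delta)\,e^{\kappa/\sqrt\epsilon})$, where $\kappa=4.1641\ldots$ is $2\pi$ times the Laplace limit. This is independent of the input dimension and tight up to a constant factor. The lower bound allows adaptively chosen features, arbitrary post-processing and unlimited target dimension, and it holds on arbitrarily flat vectors. For hashing schemes with $m$ buckets, we also determine the total number of writes, which has four regimes.

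## 1 Introduction

Feature hashing [16] turns a long feature vector into a short one. The result can be passed to any method based on inner products, such as a linear classifier or a nearest neighbor index. The cost of such a map is measured by its sparsity $s$, the number of buckets written per nonzero feature, and $s=1$ is usually treated as the end of the scale. This paper studies embeddings that go further and ignore all but a sample of the features.

### Sparse Random Projections

We use the additive form of the JL guarantee, as in [1]. A random map $f$ from the unit ball $\mathbb B^n\subset\mathbb R^n$ to a Euclidean space should satisfy

$$\mathbb P\big[\,|\langle f(x),f(y)\rangle-\langle x,y\rangle|\le\epsilon\,\big]\ge1-\delta\qquad\text{for all }x,y\in\mathbb B^n.\tag{1}$$

Throughout, $p=\ln(1/\delta)$. Kane and Nelson [10] achieve (1) with a linear map of dimension $m=O(\epsilon^{-2}p)$ and sparsity $s=O(\epsilon^{-1}p)$. Less sparsity is needed on the set of flat vectors $S_v=\{x:\|x\|_\infty\le v\|x\|_2\}$.

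**Theorem 1.1 ([6]).** *There are constants $C,c>0$ such that the following holds for small enough $\eta,\delta$. Let $A$ have $m\ge C\eta^{-2}p$ rows and independent columns, each with one random sign in a uniformly random row. If*
$$\|u\|_\infty\le c\sqrt\eta\,\min\left(\frac{\ln(m\eta/p)}{p},\sqrt{\frac{\ln(m\eta^2/p)}{p}}\right)\|u\|_2,$$
*then $\big|\|Au\|_2^2-\|u\|_2^2\big|\le\eta\|u\|_2^2$ with probability at least $1-\delta$.*

Jagadeesan [8] found the tight tradeoff for general $s$. It has four regimes, and in the middle two the admissible ratio $v$ grows like $\sqrt s$. All of these maps make $s\|x\|_0$ writes. No linear map can go appreciably below $s=1$, since (1) with $x=y=e_i$ forces column $i$ to be nonzero with probability at least $1-\delta$.

### Connection to Weighted Sampling

Most features can be dropped if one only wants an estimate of $\langle x,y\rangle$ [2, 4].

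**Theorem 1.2 ([4]).** *Draw shared independent uniform variables $U_i\in[0,1]$, and keep feature $i$ of $x$ if $U_i\le kx_i^2/\|x\|_2^2$. At most $k$ features are kept in expectation. The kept features and the norms of $x$ and $y$ give an unbiased estimate of $\langle x,y\rangle$ with variance at most $2\|x\|_2^2\|y\|_2^2/k$.*

Taking a median, $O(\epsilon^{-2}p)$ features suffice. However, the estimator divides $x_iy_i$ by the smaller of two sampling probabilities, and it is not of the form $\langle f(x),f(y)\rangle$. Consistent weighted sampling [7] does yield Euclidean features, but they represent weighted Jaccard similarity instead of the inner product.

### Generalizing to Sparsity $s<1$

Can a sample of bounded size give a Euclidean embedding, and if so, how large must it be? We are not aware of earlier work on this question. We study two costs, defined formally in Section 1.1.

- $Q(\epsilon,\delta)$ is the number of features that a map satisfying (1) must see, if it may choose them adaptively and process them in any way.
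- $W(m,\epsilon,\delta)$ is the total number of bucket writes needed by a hashing scheme with $m$ buckets, if it may treat each feature according to its value.

### Main Results

Let
$$\kappa=\max_{u>0}\frac{\pi u}{\cosh(u/2)}=4.1641\ldots$$

**Theorem 1.3.** *If $\epsilon$ is small enough and $\delta\le\epsilon^2$, then*
$$Q(\epsilon,\delta)=\Theta\big(p\,e^{\kappa/\sqrt\epsilon}\big).$$

So a sample whose size is independent of $n$ suffices, but it must be exponentially larger than in Theorem 1.2. The upper bound uses ordinary threshold sampling, so no adaptive rule improves on threshold sampling by more than a constant factor. A union bound over all pairs of at least $1/\epsilon$ points already needs $\delta=O(\epsilon^2)$. We do not determine $Q$ for larger $\delta$.

**Theorem 1.4.** *Let $B=\max(p,\,p^2/\ln^2(m/p))$. There are constants $C_1,C_2>0$ such that, if $\epsilon$ is small enough and $\delta\le\epsilon^{50}$, then $W(m,\epsilon,\delta)$ equals*
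$$\begin{cases}
\Theta(p)\,e^{\kappa/\sqrt\epsilon}&\text{if }m\ge\max(\epsilon^{-3}p,\ pe^{\sqrt p}),\\[3pt]
\Theta\Big(\dfrac{p^2}{\ln^2(m/p)}\Big)\,e^{\kappa/\sqrt\epsilon}&\text{if }\epsilon^{-3}p\le m\le pe^{\sqrt p},\\[7pt]
\Theta(B)\,\exp\Big(\dfrac{\kappa}{\sqrt\epsilon}+\Theta\Big(\sqrt{\dfrac{p}{m\epsilon^3}}\Big)\Big)&\text{if }C_2\epsilon^{-2}p\le m\le\epsilon^{-3}p,\\[7pt]
\infty&\text{if }m\le C_1\epsilon^{-2}p.
\end{cases}$$

In the first three regimes the number of writes does not grow with $\|x\|_0$, so the average sparsity tends to zero on long vectors. In the first regime, writing costs no more than sampling. The second reflects the other branch of the minimum in Theorem 1.1, which comes from many features landing in one bucket. Our lower bound shows that no hashing scheme avoids this effect. In the third regime, the noise from hashing uses up enough of the error budget to affect the exponent.

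Both lower bounds remain true if (1) is required only on $S_v$, for any fixed $v>0$. Flatness makes $s=1$ possible, but it does not reduce either cost.

The exponential cost comes from using the same map on both sides of the inner product.

**Proposition 1.5.** *There are jointly random maps $f_1,f_2$ into dimension $O(\epsilon^{-2}p)$, each seeing $O(\epsilon^{-8}p)$ features, such that (1) holds for $\langle f_1(x),f_2(y)\rangle$.*

### 1.1 Preliminaries

A **priority query** is a function $\Pi:[n]\times[-1,1]\to\mathbb R$. Its answer on $x$ is the pair $(i,x_i)$ that maximizes $\Pi$ among the nonzero features. Ties go to the smallest $i$, and the answer is "none" if $x=0$. One query can look up a coordinate, sample $i$ with probability proportional to $x_i^2$, or compute a weighted MinHash. With $k$ queries one can list the $k$ largest features or draw a priority sample.

A **$q$-query map** is a randomized algorithm that makes at most $q$ priority queries, each of which may depend on earlier answers. It then outputs a vector in $\ell_2$. The same randomness is used for every input.

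A **hashing scheme** is a random map $f(x)=\sum_i\phi_i(x_i)$, where $\phi_i:[-1,1]\to\mathbb R^m$ and $\phi_i(0)=0$. The $\phi_i$ may have any joint distribution. The cost of the scheme is $\sup_{x\in\mathbb B^n}\mathbb E\sum_i\|\phi_i(x_i)\|_0$.

For each $n$, take the infimum of the number of queries, or of the cost, subject to (1). The suprema of these quantities over $n$ are $Q(\epsilon,\delta)$ and $W(m,\epsilon,\delta)$.

We write $\|\cdot\|$ for the Euclidean norm, and $\lesssim$ hides universal constants. We always take $\epsilon$ and $\delta$ to be small enough. Let $\lambda=2.399\ldots$ be the maximizer in the definition of $\kappa$, and let $\rho=1/\cosh\lambda=0.180\ldots$

### 1.2 Proof Techniques

With $q$ samples, a feature turns out to be useful only while its magnitude lies in a window of logarithmic length about $\frac12\ln(q/p)$. The position of the window depends on the feature's hash value. Below the window the feature is not sampled, and features that lie above their windows are too rare to rely on. A feature's weight must therefore rise from zero and return to zero within the window. By Wirtinger's inequality, the resulting error is at least of order the inverse square of the window's length. This is the source of the exponent $1/\sqrt\epsilon$.

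Our construction combines threshold sampling with several known ideas. Representing a homogeneous kernel by a positive definite function of $\ln|x_i/y_i|$ appears in Vedaldi and Zisserman [15]. Maps that turn slowly with the logarithm of a magnitude appear in the study of almost isometries [9, 12]. The sine window is the extremal function of Bohman [3], and splitting coordinates before hashing is used in [5, 16].

The main work is to show that every adaptive algorithm is subject to such windows. We test it on a correlated pair of Poisson vectors, for which the nonlinear part of any function has correlation at most $\rho^2$. A decision tree inequality in the style of O'Donnell and Servedio [13] and Schramm and Steif [14] then confines the linear part to features that are often inspected. To gain the factor $p$, we delete the features that lie above their windows. An adaptive algorithm may respond by moving its windows, so we choose the deletion as a Brouwer fixed point.

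Section 2 states the key lemmas, and Section 3 derives the theorems from them. The lemmas are proved in the appendices.

## 2 Sketch of Bounding the Correlation $\langle f(x),f(y)\rangle$

### 2.1 A sampler with small bias

Let $G$ be a bounded function supported on $[0,L]$, let $g(r)=r^{-1/2}G(\ln r)$, and let $K>0$. Draw independent uniform variables $U_{ij}\in(0,1)$ for $i\in[n]$ and integers $0\le j\le Ke^L$. Define
$$z(x)_{ij}=\frac{\operatorname{sgn}(x_i)}{\sqrt K}\;g\Big(\frac{j+U_{ij}}{Kx_i^2}\Big),\tag{2}$$
with $z(x)_{ij}=0$ if $x_i=0$.

**Lemma 2.1.** *Let $\epsilon_0\in[\epsilon/2,\epsilon]$, let $K\ge Cp$ for a large constant $C$, and take*
$$L=\kappa\sqrt{1+1/\epsilon_0},\qquad G(a)=\sqrt{2(1+\epsilon_0)/L}\,\sin(\pi a/L)\quad(0\le a\le L).$$
*For all $x,y\in\mathbb B^n$:*

1. *$\|z(x)\|_\infty^2\lesssim\epsilon^{3/2}/K$ and $\mathbb E\|z(x)\|_0\le Ke^L$.*
2. *With probability at least $1-\delta^2$, $z(x)$ is found by $O(Ke^L)$ priority queries.*
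3. *With probability at least $1-\delta^2$, $|\langle z(x),z(y)\rangle-\langle x,y\rangle|\le\epsilon_0+\epsilon^{3/2}$.*

### 2.2 A hard pair of vectors

In our hard pair, the mass is spread evenly over many scales, and shared features differ by a factor $e^{\pm\lambda}$. For a small $\tau>0$, put
$$J=\lceil\epsilon^{-2}\rceil,\qquad t_j=\tau e^{-\lambda j},\qquad a_j=\frac{(1-\epsilon^2)\rho}{4nJ\,t_jt_{j+1}}.$$
A **cell** is a triple $c=(i,\sigma,j)\in[n]\times\{\pm1\}\times[J]$. It stands for feature $i$ having the value $\sigma t_j$, and $j$ is its *level*.

For each $i$, $\sigma$ and $0\le j\le J$, draw independent $\mathrm{Poisson}(a_j)$ numbers of **tokens** of the two types $(i,\sigma,j,j+1)$ and $(i,\sigma,j+1,j)$. A token of type $(i,\sigma,j,j')$ adds one to the counts $X_{(i,\sigma,j)}$ and $Y_{(i,\sigma,j')}$. Additions at levels $0$ and $J+1$ are discarded. The $X_c$ are independent Poisson variables, and $Y$ has the same law as $X$. Set
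$$x=\sum_cX_c\,\sigma t_je_i,\qquad y=\sum_cY_c\,\sigma t_je_i.$$

The sum $\sum_cX_ct_j^2$ has mean $1-\epsilon^2$. The sum of $t_jt_{j'}$ over tokens with $j,j'\in[J]$ has mean $(1-\epsilon^2)(1-1/J)\rho\ge\rho-\epsilon^2$. Both sums have variance at most $\tau^2$, and the law of the total number of tokens does not depend on $n$.

Fix $\tau$ small enough and then $n$ large enough. We may assume that $n\ge t_J^{-2}$ and that $\mathbb EX_c\le1$ for all $c$. We may also assume that, with probability at least $1-\delta$, all tokens have distinct features and
$$\|x\|^2,\|y\|^2\in[1-2\epsilon^2,1],\qquad\langle x,y\rangle\ge\rho-2\epsilon^2.$$
We call such an outcome *regular*. In a regular outcome $x,y\in S_{2\tau}$. We apply (1) only to these vectors and their negatives, which justifies the remark about $S_v$.

If $f$ satisfies (1), then its odd part $\tilde f(x)=(f(x)-f(-x))/2$ satisfies (1) with $4\delta$ in place of $\delta$. Hence, with probability at least $1-13\delta$, the outcome is regular and
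$$\|\tilde f(x)\|^2,\|\tilde f(y)\|^2\in[1-2\epsilon,1+\epsilon],\qquad\langle\tilde f(x),\tilde f(y)\rangle\ge\rho-\epsilon-2\epsilon^2.\tag{3}$$

### 2.3 Obtaining bounds on the correlation

The next lemma measures the correlation lost by a sequence that is concentrated on $\ell$ consecutive levels. Write $\theta_\ell=\pi/(\ell+3)$.

**Lemma 2.2.** *Let $w_0,\dots,w_J\ge0$ satisfy $w_j\ge e^{2\lambda}w_{j-1}$, and put $\mu_j=w_{j-1}+w_j$. For all $u_1,\dots,u_J\ge0$ and all integers $\ell\ge1$ and $b$,*
$$2\sum_{j=1}^{J-1}w_ju_ju_{j+1}\le\rho\,\min\Big(\sum_j\mu_ju_j^2,\ \ \cos\theta_\ell\sum_j\mu_ju_j^2+2\!\!\sum_{j\notin(b-\ell,\,b]}\!\!\mu_ju_j^2\Big).$$

Comparing this with (3) leads to inequalities of the form
$$\rho-\epsilon-\Delta\le(1+\epsilon)\,\rho\cos\theta_\ell.\tag{4}$$
In the next two lemmas, $n$ is the dimension fixed in Section 2.2.

**Lemma 2.3.** *Suppose that $\delta\le\epsilon^2$ and that a $q$-query map satisfies (1). Then (4) holds with $\Delta=O(\epsilon^{3/2})$ for some integer $\ell\ge1$ with $e^{2\lambda\ell}\lesssim1+q/p$.*

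**Lemma 2.4.** *Suppose that $\delta\le\epsilon^{50}$ and that a hashing scheme with $m$ buckets and cost $W_0$ satisfies (1). Then $m\gtrsim\epsilon^{-2}p$. If $m\ge\epsilon^{-2}p$, then (4) holds with $\Delta=5\epsilon^2-\rho H/4$ for some integer $\ell\ge1$ with $e^{2\lambda\ell}\lesssim1+W_0/B$. Here $H\ge0$, and $H\gtrsim\sqrt{p/m}$ if $m\le\epsilon^{-3}p$.*

The quantity $H$ is the room that the scheme leaves between its typical squared norm and $1+\epsilon$. We show that both large entries and a small dimension require such room, by planting extra features in $x$.

## 3 Proof of Main Results from Correlation Bounds

We first solve (4) for $\ell$.

**Lemma 3.1.** *If (4) holds for a real number $\Delta$, then*
$$2\lambda\ell\ge\frac{\kappa}{\sqrt\epsilon}-\frac{\kappa\Delta}{2(1+\rho)\epsilon^{3/2}}-O(1).$$

*Proof.* Put $\epsilon'=\epsilon+\Delta/(1+\rho)$. Inequality (4) says that $(1+\epsilon)(1-\cos\theta_\ell)\le(1+1/\rho)\epsilon'$. Since $1+1/\rho=2\cosh^2(\lambda/2)$, we get $\epsilon'>0$ and
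$$\sin(\theta_\ell/2)\le\cosh(\lambda/2)\sqrt{\epsilon'}.$$
Now use $1/\sin a\le1/a+1$ on $(0,\pi/2]$ and $\kappa=\pi\lambda/\cosh(\lambda/2)$. This gives $2\lambda\ell\ge\kappa/\sqrt{\epsilon'}-O(1)$. The claim follows from the convexity of $a\mapsto a^{-1/2}$. ∎

*Proof of Theorem 1.3.* For the upper bound, apply Lemma 2.1 with $K=Cp$ and $\epsilon_0=\epsilon-\epsilon^{3/2}$, so that $L=\kappa/\sqrt\epsilon+O(1)$. Output $z(x)$, or output $0$ if the query budget is exhausted. The failure probability is at most $3\delta^2\le\delta$.

For the lower bound, Lemmas 2.3 and 3.1 give $1+q/p\gtrsim e^{\kappa/\sqrt\epsilon}$. Since $\epsilon$ is small, $q\gtrsim pe^{\kappa/\sqrt\epsilon}$. ∎

*Proof of Theorem 1.4.* The last regime is the first claim of Lemma 2.4. In the other regimes, Lemmas 2.4 and 3.1 give
$$1+W_0/B\gtrsim\exp\big(\kappa/\sqrt\epsilon+\Omega(H\epsilon^{-3/2})\big),$$
which is the required lower bound.

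For the upper bound, let $\eta=\max(\epsilon^{3/2},C\sqrt{p/m})$ with $C$ large. Choose $C_2$ so that $\eta\le\epsilon/8$. Apply Theorem 1.1 with error $\eta$ and failure probability $\delta^2$. Since $m\eta^2/(2p)\ge e$ and $m\eta/(2p)\ge\sqrt{m/p}$, it covers $S_{v}$ for some $v\gtrsim\epsilon^{3/4}/\sqrt B$.

Take $z$ from Lemma 2.1 with $\epsilon_0=\epsilon-4\eta$, and with $K=\Theta(B)$ large enough that $\|z(x)\|_\infty\le v/2$. The map $f(x)=Az(x)$ is a hashing scheme of cost at most
$$Ke^L\lesssim B\exp\big(\kappa/\sqrt\epsilon+O(\eta\epsilon^{-3/2})\big).$$

It remains to check (1). Condition on $z$ satisfying part 3 of Lemma 2.1 for the pairs $(x,x)$, $(y,y)$ and $(x,y)$. Let $u=z(x)\pm z(y)$. This vector may be short, so we pad it with a unit vector $o\in S_v$ supported on unused coordinates. Then $u\pm o\in S_v$, and
$$\|Au\|^2=\tfrac12\|A(u+o)\|^2+\tfrac12\|A(u-o)\|^2-\|Ao\|^2.$$
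By Theorem 1.1, this differs from $\|u\|^2$ by at most $\eta(\|u\|^2+2)$. Polarization gives $|\langle f(x),f(y)\rangle-\langle z(x),z(y)\rangle|\le3\eta$. The total error is at most $\epsilon_0+4\eta=\epsilon$, and the failure probability is at most $8\delta^2\le\delta$. ∎

## Appendix A: Proofs of Lemma 2.1 and Proposition 1.5

We begin with three facts about (2). Let $z_1,z_2$ be built from windows $G_1,G_2$ on $[0,L]$, using the same $U_{ij}$ and the same $K\ge Cp$.

**Cost.** The entry $z(x)_{ij}$ vanishes unless $j+U_{ij}\le Ke^Lx_i^2$. Hence $\mathbb E\|z(x)\|_0\le Ke^L$, and only the features with $x_i^2/U_{i0}\ge1/(Ke^L)$ matter. By the Chernoff bound, there are at most $2Ke^L$ of these, except with probability $e^{-K/3}\le\delta^2$. Priority queries list them in decreasing order of $x_i^2/U_{i0}$.

**Mean.** Summing over $j$ and averaging over $U_{ij}$ gives an integral over $r=j+U_{ij}$. Substituting $a=\ln(r/(Kx_i^2))$, we obtain
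$$\mathbb E\langle z_1(x),z_2(y)\rangle=\sum_{i:\,x_iy_i\ne0}x_iy_i\,\Gamma\big(\ln|x_i/y_i|\big),\qquad\Gamma(u)=\int G_1(a)G_2(a+2u)\,da.$$

**Deviation.** Let $D$ bound $\|g_k\|_\infty^2$ and $(\int g_k^4)^{1/2}$ for $k=1,2$. The products $z_1(x)_{ij}z_2(y)_{ij}$ are independent and bounded by $D/K$. We have $\sum_{ij}\mathbb E\,z_k(x)_{ij}^4=\|x\|^2K^{-1}\int g_k^4$, so the second moments of the products sum to at most $D^2/K$. By Bernstein's inequality, $\langle z_1(x),z_2(y)\rangle$ is within $O(D\sqrt{p/K})$ of its mean with probability at least $1-\delta^2$.

*Proof of Lemma 2.1.* For $r\ge1$ we have $|g(r)|\lesssim L^{-3/2}r^{-1/2}\ln r$. So we may take $D\lesssim L^{-3}\lesssim\epsilon^{3/2}$. Together with the facts above, this proves parts 1 and 2 and bounds the deviation by $\epsilon^{3/2}$.

For the bias, note that $\int G^2=1+\epsilon_0$ and $\int(G')^2=\epsilon_0\pi^2/\kappa^2$. By the definition of $\kappa$,
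$$0\le1+\epsilon_0-\Gamma(u)=\tfrac12\int\big(G(a+2u)-G(a)\big)^2da\le\frac{2\epsilon_0\pi^2u^2}{\kappa^2}\le\epsilon_0(1+\cosh u).$$
Thus $|\Gamma(u)-1|\le\epsilon_0\cosh u$. Since $|x_iy_i|\cosh(\ln|x_i/y_i|)=(x_i^2+y_i^2)/2$, the bias is at most $\epsilon_0$. ∎

*Proof of Proposition 1.5.* Let $d=2\ln(4/\epsilon)$, $G_1=d^{-1/2}\mathbf 1_{[d,2d]}$ and $G_2=d^{-1/2}\mathbf 1_{[0,3d]}$. Then $0\le\Gamma\le1$, and $\Gamma(u)=1$ for $|u|\le d/2$. The bias is therefore at most $e^{-d/2}(\|x\|^2+\|y\|^2)\le\epsilon/2$.

Here $D=O(1)$, so $K=C\epsilon^{-2}p$ makes the deviation at most $\epsilon/4$. The same bounds give $\|z_1(x)\|,\|z_2(y)\|\le2$ except with probability $2\delta^2$. The number of queries is $O(Ke^{3d})=O(\epsilon^{-8}p)$. Finally, apply a common JL matrix with inner product error $\epsilon/4$ and failure probability $\delta^2$. ∎

## Appendix B: Proof of Lemma 2.2

Let $\alpha_0,\dots,\alpha_{J+1}$ be positive, with consecutive ratios in $[1/2,2]$. Then $h_j=e^{-\lambda j}\alpha_j$ is decreasing. We have
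$$2u_ju_{j+1}\le u_j^2\,\frac{h_{j+1}}{h_j}+u_{j+1}^2\,\frac{h_j}{h_{j+1}}.$$
The hypothesis gives $w_{j-1}\le\frac12\rho e^{-\lambda}\mu_j$. Since $h_{j-1}\ge h_{j+1}$, it follows that
$$w_{j-1}h_{j-1}+w_jh_{j+1}\le\tfrac12\rho\mu_j\big(e^{-\lambda}h_{j-1}+e^\lambda h_{j+1}\big).$$
Combining the two displays,
$$2\sum_jw_ju_ju_{j+1}\le\rho\sum_j\mu_ju_j^2\,\frac{\alpha_{j-1}+\alpha_{j+1}}{2\alpha_j}.$$

Taking $\alpha_j=1$ gives the first bound. For the second, take $\alpha_j=\sin(k_j\theta_\ell)$, where $k_j$ is $b+2-j$ clipped to $[1,\ell+2]$. For $1\le k\le\ell+2$, the identity
$$\sin((k-1)\theta_\ell)+\sin((k+1)\theta_\ell)=2\cos\theta_\ell\,\sin(k\theta_\ell)$$
has nonnegative terms. So consecutive ratios lie in $[1/2,2]$, and the fraction above is always at most $2$. For $j\in(b-\ell,b]$ it equals $\cos\theta_\ell$. ∎

## Appendix C: Proof of Lemma 2.3

### C.1 Thinning the hard pair

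A *thinning* is an array $\omega$ with $1\ge\omega_{i0}\ge\dots\ge\omega_{iJ}\ge0$ for every $i$. Let $\mathbb P_\omega$ be the law obtained by replacing the token mean $a_j$ of feature $i$ with $w_{ij}=(1-\omega_{ij})a_j$. This law has three properties that we need.

- The $X_c$ are independent Poisson variables with means $\mu_c=w_{i,j-1}+w_{ij}$, and $Y$ has the same law as $X$. We ignore cells with $\mu_c=0$.
- For each $i$, the weights $w_{ij}$ satisfy the hypothesis of Lemma 2.2.
- The density of $\mathbb P_\omega$ with respect to the original law is at most $e^{\Lambda(\omega)}$, where $\Lambda(\omega)=4\sum_{ij}\omega_{ij}a_j$ is the total mean removed.

For functions $u,v$ on cells, define the symmetric form
$$T(u,v)=\sum_{i,\sigma}\sum_{j=1}^{J-1}w_{ij}\big(\langle u_{(i,\sigma,j)},v_{(i,\sigma,j+1)}\rangle+\langle u_{(i,\sigma,j+1)},v_{(i,\sigma,j)}\rangle\big).$$
By Lemma 2.2, $T$ has norm at most $\rho$ on $L^2(\mu)$.

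### C.2 Two inequalities

Let $F(X)$ be bounded, $\ell_2$-valued and of mean zero under $\mathbb P_\omega$. Put
$$\varphi_c=\frac{\mathbb E[F(X)(X_c-\mu_c)]}{\mu_c},\qquad V=\mathbb E\|F(X)\|^2,\qquad V_1=\sum_c\mu_c\|\varphi_c\|^2.$$

**Lemma C.1.** $\ \mathbb E\langle F(X),F(Y)\rangle\le T(\varphi,\varphi)+\rho^2(V-V_1)$.

*Proof.* We use the Fock space representation of Poisson functionals (see [11]). It is enough to treat real $F$. For real $u$, let $E_u(X)=\prod_c(1+u_c)^{X_c}e^{-\mu_cu_c}$. The Poisson generating function gives
$$\mathbb E[E_u(X)E_v(X)]=e^{\langle u,v\rangle_\mu},\qquad\mathbb E[E_u(X)E_v(Y)]=e^{T(u,v)}.$$
The $E_u$ span a dense subspace of $L^2$, because a function orthogonal to all of them has a vanishing generating series.

Hence $E_u\mapsto\bigoplus_{k\ge0}u^{\otimes k}/\sqrt{k!}$ extends to an isometry, which carries the form $\mathbb E[F(X)F'(Y)]$ to $\bigoplus_kT^{\otimes k}$. Evaluating and differentiating at $u=0$ shows that the components of $F$ of degrees $0$ and $1$ are $\mathbb EF=0$ and $\varphi$. The remaining components have total squared norm $V-V_1$, and $\|T^{\otimes k}\|\le\rho^2$ for $k\ge2$. ∎

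**Lemma C.2.** *Suppose that $F$ is computed by a decision tree that reads $X_c$ with probability $P_c$. Then $\varphi_c=0$ whenever $P_c=0$, and*
$$\sum_{c:\,P_c>0}\frac{\mu_c\|\varphi_c\|^2}{P_c}\le V.$$

*Proof.* Let $R_c$ indicate that $c$ is read. Neither $R_c$ nor $(1-R_c)F$ depends on $X_c$. So the variable $\xi_c=R_c(X_c-\mu_c)$ satisfies $\mathbb E\xi_c^2=P_c\mu_c$ and $\mathbb E[F\xi_c]=\mu_c\varphi_c$.

The $\xi_c$ are orthogonal. Indeed, the event that $c$ is read and $c'$ is read later does not depend on $X_{c'}$, so it contributes zero to $\mathbb E\xi_c\xi_{c'}$. The same holds for the other order. The claim is now Bessel's inequality. ∎

### C.3 The fixed point argument

**The decision tree.** Fix the randomness of the map so that, with probability at least $1-13\delta$ over the tokens, the outcome is regular and (3) holds.

We can run the algorithm on any array of counts $X$. To answer a query, scan the cells in order of priority and return the first nonempty one, or "none" if there is none. On answers that no vector in $\mathbb B^n$ could produce, let the algorithm stop and output $0$.

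Run it on $X$ and on $X$ with signs reversed, take half the difference, and project onto the ball of radius $\sqrt{1+\epsilon}$. Call the result $F(X)$. The function $F$ is odd, so it has mean zero under every $\mathbb P_\omega$. It is computed by a decision tree that reads at most $2q$ nonempty cells. On regular outcomes satisfying (3), we have $F(X)=\tilde f(x)$ and $F(Y)=\tilde f(y)$.

Let $\Omega$ be the compact convex set of thinnings with $\Lambda(\omega)\le p/4$. For $\omega\in\Omega$, the exceptional event has probability at most $13\delta^{3/4}\le13\epsilon^{3/2}$. Therefore
$$\mathbb E_\omega\langle F(X),F(Y)\rangle\ge\rho-\epsilon-O(\epsilon^{3/2}).\tag{5}$$

**Choosing the thinning.** The probability $P_c(\omega)$ of reading $c$ is continuous in $\omega$. Whether $c$ is read is independent of $X_c$, so $\sum_cP_c(1-e^{-\mu_c})\le2q$. Since $\mu_c\le1$, we get $\sum_cP_c\mu_c\le4q$.

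Write $P_{ij}=P_{(i,1,j)}+P_{(i,-1,j)}$. From $a_j\le\mu_{(i,\sigma,j)}+\omega_{ij}a_j$ it follows that
$$\sum_{i,j}P_{ij}a_j\le4q+p/8\qquad\text{for all }\omega\in\Omega.$$
Let $\ell\ge1$ be the least integer with $72e^{-2\lambda\ell}(4q+p/8)\le p/4$. Then $e^{2\lambda\ell}\lesssim1+q/p$. Define
$$\Psi(\omega)_{ij}=\min\Big(1,\ 9\sum_{b=j+\ell}^JP_{ib}(\omega)\Big).$$
This array is a thinning. Since $\sum_{j\le b-\ell}a_j\le2e^{-2\lambda\ell}a_b$, it satisfies
$$\Lambda(\Psi(\omega))\le72e^{-2\lambda\ell}\sum_{i,b}P_{ib}a_b\le p/4.$$
So $\Psi$ maps $\Omega$ continuously to itself. By Brouwer's theorem it has a fixed point $\omega$. From now on we work under $\mathbb P_\omega$.

**The windows.** Let $b(i)$ be the largest level with $P_{i,b(i)}\ge1/9$, or $0$ if there is none. The *window* of feature $i$ is $(b(i)-\ell,b(i)]$.

The fixed point equation gives $\omega_{ij}=1$ for $j\le b(i)-\ell$, so the cells at these levels have $\mu_c=0$. The cells at levels $j>b(i)$ have $P_c<1/9$. Let $M$ be the sum of $\mu_c\|\varphi_c\|^2$ over all cells outside their windows. Lemma C.2 gives $V_1+8M\le V$.

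Apply Lemma 2.2 for each $(i,\sigma)$ with $u_j=\|\varphi_{(i,\sigma,j)}\|$, and use Lemma C.1:
$$\begin{aligned}\mathbb E\langle F(X),F(Y)\rangle&\le\rho\cos\theta_\ell\,V_1+2\rho M+\rho^2(V-V_1)\\&\le\rho\cos\theta_\ell\,V_1+\rho\big(\tfrac14+\rho\big)(V-V_1)\ \le\ \rho\cos\theta_\ell\,V.\end{aligned}$$
The last step uses $\frac14+\rho<\frac12<\cos\theta_\ell$. Since $V\le1+\epsilon$, comparison with (5) proves Lemma 2.3. ∎

## Appendix D: Proof of Lemma 2.4

### D.1 Reduction to second moments

We use the hard pair with no thinning, and the notation $\mu_c$ and $T$ of Section C.1. For $c=(i,\sigma,j)$, put
$$\phi_c=\tfrac12\big(\phi_i(\sigma t_j)-\phi_i(-\sigma t_j)\big),\qquad Z=\sum_cX_c\phi_c,\qquad Z'=\sum_cY_c\phi_c.$$
On regular outcomes, $Z=\tilde f(x)$ and $Z'=\tilde f(y)$.

Apply the cost bound to vectors with $\lfloor t_j^{-2}\rfloor$ random coordinates all equal to $t_j$, or all equal to $-t_j$. It shows that the average of $\mathbb E\|\phi_c\|_0$ over level $j$ is at most $4W_0t_j^2$. The $\mu_c$ at level $j$ sum to at most $1/(Jt_j^2)$. By Markov's inequality, we can therefore fix the scheme so that
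$$\sum_c\mu_c\|\phi_c\|_0\le12W_0\tag{6}$$
and so that $Z,Z'$ satisfy (3) with probability $1-O(\delta)$.

Given the tokens up to sign, their signs are independent and uniform. If a token contributes a vector of norm greater than $2$ to $Z$, then at least one of its two signs makes $\|Z\|>2$. Such a token is thus present with probability $O(\delta)$, and likewise for $Z'$. So we may replace these $\phi_c$ by zero and assume $\|\phi_c\|\le2$.

Let $V=\mathbb E\|Z\|^2=\sum_c\mu_c\|\phi_c\|^2$. Then
$$\mathbb E\|Z\|^4=V^2+2\sum_{c,c'}\mu_c\mu_{c'}\langle\phi_c,\phi_{c'}\rangle^2+\sum_c\mu_c\|\phi_c\|^4\le3V^2+4V.$$
By (3) and Cauchy–Schwarz, $V\le2+O(\sqrt\delta)\sqrt{3V^2+4V}$, so $V=O(1)$. Hence an event of probability $\gamma$ contributes $O(\sqrt\gamma)$ to $\mathbb E\|Z\|^2$ and to $\mathbb E\langle Z,Z'\rangle=T(\phi,\phi)$. The same bound on the contribution to the squared norm holds if every $\mu_c$ is halved. From (3) we obtain
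$$T(\phi,\phi)\ge\rho-\epsilon-3\epsilon^2,\qquad H:=1+\epsilon+2\epsilon^2-V\in[\epsilon^2,5\epsilon].\tag{7}$$

### D.2 Planting features

**Lemma D.1.** *Let $S=\sum_cN_c\phi_c$, where the $N_c$ are independent $\mathrm{Poisson}(\nu_c)$ and $\nu\in\{\mu,\mu/2\}$. Let $u$ satisfy $\mathbb P[\|u+S\|^2>1+\epsilon]\le\sqrt\delta$. Let $\psi\ge0$ satisfy $\sum_c\nu_c\psi_c=1$, and put $I=1/\sum_c\nu_c\psi_c^2$. Let $\zeta$ be the sum of $\phi_c$ over $k\ge0$ independent cells drawn with probabilities $\nu_c\psi_c$. If*
$$(1+k/I)^k\le e^{p/4}\qquad\text{and}\qquad\mathbb P\big[\|u+\zeta\|^2\ge h\big]\ge\epsilon^2,$$
*then $h+\mathbb E\|S\|^2\le1+\epsilon+\epsilon^2$.*

*Proof.* Add the $k$ cells as points to the Poisson process $N$. By the Mecke formula [11], the density of the new law is the sum of $\prod\psi$ over ordered $k$-tuples of distinct points. Grouping pairs of tuples by their overlap, the second moment of this density is
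$$\sum_{l=0}^k\binom kl^2l!\,I^{-l}\le(1+k/I)^k.$$
By Cauchy–Schwarz, $\mathbb P[\|u+\zeta+S\|^2>1+\epsilon]\le\delta^{1/8}$.

So some value $u'$ of $u+\zeta$ has $\|u'\|^2\ge h$ and $\mathbb P[\|u'+S\|^2>1+\epsilon]\le\delta^{1/8}\epsilon^{-2}$. Since $S$ is symmetric, the parallelogram law gives $\|S\|^2\le1+\epsilon-h$ outside an event of at most twice this probability. That event contributes $O(\delta^{1/16}/\epsilon)\le\epsilon^2$ to $\mathbb E\|S\|^2$. ∎

**Lemma D.2.** *If $m\ge\epsilon^{-2}p$, then for a universal constant $C_3$,*
$$\sum_{c}\sum_{r=1}^m\mu_c\,\phi_{c,r}^2\,\mathbf 1\big[\phi_{c,r}^2\ge C_3H/B\big]\le H/16.$$

*Proof.* Let $1\le k\le p/4$. Let $E$ be either $\{c:\|\phi_c\|^2\ge2H/k\}$ or, for a bucket $r$, $\{c:\phi_{c,r}\ge\sqrt H/k\}$. If $E$ is nonempty, plant $k$ cells with $\nu=\mu$, $u=0$ and $\psi=\mathbf 1_E/\mu(E)$, so that $I=\mu(E)$.

For the first set, $\|\zeta\|^2\ge H$ with probability at least $1/12$, by the Paley–Zygmund inequality over the signs. For the second, $\|\zeta\|^2\ge H$ always. The conclusion of Lemma D.1 with $h=H$ contradicts the definition of $H$. Hence $(1+k/I)^k>e^{p/4}$, which gives
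$$\mu(E)\le2k\,e^{-p/(4k)}.$$

Sum over $k=1,2,4,\dots,k_0$, where $k_0\le p/4$ is a power of two. Using $\|\phi_c\|\le2$ for $k=1$, we get
$$\sum_c\mu_c\|\phi_c\|^2\,\mathbf 1\big[\|\phi_c\|^2\ge2H/k_0\big]\lesssim e^{-p/4}+He^{-p/(4k_0)},$$
$$\sum_{c,r}\mu_c\phi_{c,r}^2\,\mathbf 1\big[\phi_{c,r}^2\ge H/k_0^2\big]\lesssim me^{-p/4}+H\,\frac mp\,e^{-p/(8k_0)}.$$

Recall that $H\ge\epsilon^2$ and $p\ge50\ln(1/\epsilon)$. If $B=p$, use the first bound with $k_0$ a small constant multiple of $p$. Otherwise $\ln(m/p)<\sqrt p$. In that case use the second bound, with $k_0$ the largest power of two not exceeding $p/(16\ln(m/p))$. Its right side is at most $pe^{\sqrt p-p/4}+\epsilon^2H$, which is $o(H)$ as $\epsilon\to0$. ∎

**Lemma D.3.** *If $m\le\epsilon^{-3}p$, then $H\gtrsim\sqrt{p/m}$.*

*Proof.* Write $Z=Z_1+Z_2$, where the two parts are independent and have Poisson means $\nu=\mu/2$. Let $\Sigma=\mathbb EZ_1Z_1^\top$. Call $u$ *safe* if $\mathbb P[\|u+Z_2\|^2>1+\epsilon]\le\sqrt\delta$. Then $Z_1$ is safe with probability $1-O(\sqrt\delta)$. For safe $u$, Lemma D.1 with $k=0$ gives
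$$\|u\|^2+V/2\le1+\epsilon+\epsilon^2,\tag{8}$$
and in particular $\|u\|\le1$.

By the Paley–Zygmund and Markov inequalities, with constant probability both $\|Z_1\|^2\ge1/5$ and $Z_1^\top\Sigma^+Z_1\lesssim m$, where $\Sigma^+$ is the pseudoinverse. On this event, Cauchy–Schwarz gives $Z_1^\top\Sigma Z_1\gtrsim1/m$. We now improve (8) for safe $u$ with $u^\top\Sigma u\gtrsim1/m$.

Let $\chi_c=\max(0,\langle u,\phi_c\rangle)\le2$, and take $\psi$ proportional to $\chi$. The mean of $\chi$ at a planted cell is $\beta=\sum_c\nu_c\chi_c^2\big/\sum_c\nu_c\chi_c\le2$. By symmetry,
$$I\beta^2=\sum_c\nu_c\chi_c^2=\tfrac12u^\top\Sigma u\gtrsim1/m.$$
Take $k=\lceil\sqrt{pI}/4\rceil$. If $k\ge2$, then $(1+k/I)^k\le e^{k^2/I}\le e^{p/4}$. If $k=1$, then $1+1/I=O(m)\le e^{p/4}$.

The variable $\langle u,\zeta\rangle$ has mean $k\beta\gtrsim\sqrt{p/m}\ge\epsilon^{3/2}$ and second moment at most $(k\beta)^2+2k\beta$. By Paley–Zygmund, it exceeds $k\beta/2$ with probability at least $\epsilon^2$. So Lemma D.1 applies with $h=\|u\|^2+k\beta$, which adds $\Omega(\sqrt{p/m})$ to the left side of (8).

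Averaging over the safe values of $Z_1$ gives
$$V-O(\delta^{1/4})+\Omega\big(\sqrt{p/m}\big)\le1+\epsilon+\epsilon^2,$$
and the claim follows. ∎

### D.3 Completing the proof

Lemma D.3 and the bound $H\le5\epsilon$ give $m\gtrsim\epsilon^{-2}p$. Now assume $m\ge\epsilon^{-2}p$. Let $\ell\ge1$ be the least integer with $24W_0e^{-2\lambda\ell}\le B/(16C_3)$, so that $e^{2\lambda\ell}\lesssim1+W_0/B$.

For each feature $i$ and bucket $r$, let $b(i,r)$ be the largest level $j$ with $\phi_{(i,1,j),r}\ne0$, or $0$ if there is none. For $c=(i,\sigma,j)$, call the entry $(c,r)$ *early* if $j\le b(i,r)-\ell$. Every nonzero entry outside the window $(b(i,r)-\ell,b(i,r)]$ is early.

The means $\mu_c$ grow by a factor $e^{2\lambda}$ per level. By (6), the sum of $\mu_c$ over early entries is therefore at most $24W_0e^{-2\lambda\ell}$. Splitting the early entries at the threshold of Lemma D.2 gives
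$$M:=\sum_{(c,r)\text{ early}}\mu_c\phi_{c,r}^2\le\frac{B}{16C_3}\cdot\frac{C_3H}{B}+\frac H{16}=\frac H8.$$
Apply Lemma 2.2 for each $(i,\sigma,r)$. Since $\cos\theta_\ell\ge1/2$,
$$T(\phi,\phi)\le\rho\cos\theta_\ell\,V+2\rho M\le(1+\epsilon)\rho\cos\theta_\ell+2\epsilon^2-\rho H/4.$$
Together with (7), this is (4) with $\Delta=5\epsilon^2-\rho H/4$. ∎

## References

1. N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
2. A. Bessa, M. Daliri, J. Freire, C. Musco, C. Musco, A. Santos and H. Zhang. Weighted minwise hashing beats linear sketching for inner product estimation. *PODS*, 2023.
3. H. Bohman. Approximate Fourier analysis of distribution functions. *Ark. Mat.* 4, 1961.
4. M. Daliri, J. Freire, C. Musco, A. Santos and H. Zhang. Sampling methods for inner product sketching. arXiv:2309.16157.
5. A. Dasgupta, R. Kumar and T. Sarlós. A sparse Johnson–Lindenstrauss transform. *STOC*, 2010.
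6. C. B. Freksen, L. Kamma and K. G. Larsen. Fully understanding the hashing trick. *NeurIPS*, 2018.
7. S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. *ICDM*, 2010.
8. M. Jagadeesan. Understanding sparse JL for feature hashing. *NeurIPS*, 2019.
9. N. J. Kalton. A remark on quasi-isometries. *Proc. Amer. Math. Soc.* 131, 2003.
10. D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM* 61, 2014.
11. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
12. E. Matoušková. Almost isometries of balls. *J. Funct. Anal.* 190, 2002.
13. R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37, 2007.
14. O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171, 2010.
15. A. Vedaldi and A. Zisserman. Efficient additive kernels via explicit feature maps. *IEEE Trans. Pattern Anal. Mach. Intell.* 34, 2012.
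16. K. Weinberger, A. Dasgupta, J. Langford, A. Smola and J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.
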